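# How Robust are Minimum-Norm Classifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the classes in a data distribution are more than $2r$ apart, nearest neighbors converges to a classifier that withstands perturbations of every size below $r$. Neural networks and kernel machines follow a different principle: they fit the data with the smallest possible norm. In this work, we ask how much of the radius $r$ such methods retain, in the worst case over distributions, when data, width and computation are unlimited.

For two-layer ReLU networks on the unit ball of $\mathbb R^d$, $d\ge2$, we show that the answer is exactly of order $r^{(d+3)/2}$. The loss comes from a new mechanism, in which a rare cluster forces the network to be very steep at common inputs far away from it. At every fixed depth the radius is $r^{d/2+O(1)}$, and it is exponentially small in $d$ even when $r$ is a constant. Every fixed universal kernel retains at most $O(r^{(d-1)/2})$, while rapidly decaying kernels with shrinking bandwidth retain all of $r$.

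## 1. Introduction

Trained classifiers often change their predictions under very small perturbations of the input. This happens even on image datasets whose classes are far apart (Yang et al., 2020b), where a robust and accurate classifier exists. The usual suspects are then too little data, too small a model, too little computation, or the training objective itself.

Bhattacharjee and Chaudhuri (2020) isolated the role of the training method by passing to the large sample limit on well-separated data. They proved that nearest neighbors and certain kernel-weighted votes become optimally robust, and that histograms do not. Their theory covers rules that average nearby labels. It leaves out the other main family of non-parametric methods, which minimize a norm subject to fitting the data. This family contains support vector machines and wide neural networks with weight decay.

In this work, we answer their question for minimum-norm methods. We first give a short argument that applies to every fixed norm. If the classes are more than $2r$ apart, the radius that such a method can guarantee is bounded by the Rademacher complexity of its unit ball at a sample size of about $r^{-(d-1)}$. The property that makes a norm generalize well therefore limits its robustness. For kernel machines, and for ReLU networks of any depth, the bound is roughly $r^{(d-1)/2}$.

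This argument uses data on which every robust classifier has a very large norm. What happens when robustness is cheap, and what is the true radius? Our main result settles both questions for two-layer ReLU networks. The radius is of order $r^{(d+3)/2}$. It is attained on a distribution where a network with radius $r/2$ costs only a constant factor more than the minimum. Almost all the mass of this distribution lies on two isolated points. The rest lies on a distant cluster, which forces every optimal network to compute a huge multiple of a function of our choosing.

Thus the objective alone can destroy almost all the available robustness. Our results concern exact minimizers and worst-case distributions, and they make no claim about how often this happens in practice.

### 1.1 Related Work

For local methods, robustness in the large sample limit was studied by Wang et al. (2018), Yang et al. (2020a), and Bhattacharjee and Chaudhuri (2020). Minimizing the Lipschitz constant (von Luxburg and Bousquet, 2004) also gives optimal robustness on separated data.

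For homogeneous networks, minimum-norm solutions arise as the limit of vanishing weight decay (Rosset et al., 2003; Wei et al., 2019). Under convergence assumptions, they are also the limit of gradient flow on infinitely wide two-layer networks (Chizat and Bach, 2020). The closest results to ours are those of Vardi et al. (2022) and Frei et al. (2023). They show that two-layer networks trained on nearly orthogonal points or clusters lose a factor in the radius that is polynomial in $d$. Their theorems cover all KKT points, whereas ours cover global minimizers. We obtain an exponential loss at every depth, and the exact dependence on $r$ at depth two.

Distributions with an easy but fragile feature appear in Bubeck et al. (2019), Nakkiran (2019) and Ilyas et al. (2019), and Section 3 builds on this idea. Li et al. (2022) and Bubeck and Sellke (2021) show that robustness can require many parameters. Our networks may be arbitrarily wide. For kernel machines, Hou (2026) studies adversarial regression with the neural tangent kernel, and Yadav et al. (2026) give an empirical comparison with neural networks.

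The norm induced by two-layer networks was studied by Bach (2017) and Ongie et al. (2020). The positive half of our main theorem follows from a known Sobolev embedding (Bach, 2017; Mao et al., 2024), and the matching construction is our main contribution. Oscillations along curved surfaces were used against shallow networks by Eldan and Shamir (2016). Our dual certificates are in the spirit of sparse recovery (Candès and Fernandez-Granda, 2014).

## 2. Preliminaries

### 2.1 Setting

Instances lie in the closed Euclidean unit ball $\mathcal X\subset\mathbb R^d$, with $d\ge2$, and labels lie in $\{\pm1\}$. A function $f:\mathcal X\to\mathbb R$ predicts $+1$ where it is positive and $-1$ elsewhere. We write $B(x,\rho)$ for the closed ball of radius $\rho$ in $\mathcal X$.

**Definition 1.** (Astuteness) A function $f$ is **astute** at $(x,y)$ with radius $\rho$ if it predicts $y$ throughout $B(x,\rho)$. The probability of this event over $(x,y)\sim\mathcal D$ is denoted $A_\rho(f,\mathcal D)$.

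**Definition 2.** (Separation) A labeled set is **$r$-separated** if oppositely labeled points are more than $2r$ apart. A distribution is $r$-separated if it is concentrated on such a set.

### 2.2 Notions of Consistency

A method $M$ maps a sample $S\sim\mathcal D^n$ to a function $M_S$. We measure it by the radius that it eventually guarantees.

**Definition 3.** (Limiting radius) The **limiting radius** $\rho_M(r)$ is the supremum of those $\rho$ for which $A_\rho(M_S,\mathcal D)\to1$ in probability, for every $r$-separated $\mathcal D$.

We assume $r\le1/4$ throughout. Two-point distributions show that $\rho_M(r)\le r$. Equality means that $M$ is **$r$-consistent** on all $r$-separated distributions, in the sense of Bhattacharjee and Chaudhuri (2020). This is the case for nearest neighbors.

### 2.3 Minimum-Norm Classifiers

We say that $f$ **fits** $S$ if $yf(x)\ge1$ for all $(x,y)\in S$.

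**Definition 4.** (Minimum-norm method) Let $\mathcal F$ be a normed space of continuous functions that is uniformly dense in $C(\mathcal X)$. A **minimum-norm method** over $\mathcal F$ returns a function of least norm among those that fit $S$.

When $\mathcal F$ is the reproducing kernel Hilbert space of a continuous universal kernel, this is the hard-margin support vector machine (SVM) without offset.

**Definition 5.** (Minimum-norm network) Let $\sigma(u)=\max(u,0)$. A network of depth $L\ge2$ has the form
$$f(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x+b_1)\cdots+b_{L-1}\big).$$
Its **penalty** is half the sum of the squares of all its weights and biases. The method $\mathrm{Net}_L$ returns a network of least penalty among those that fit $S$. The hidden layers may have any widths that are at least $n+1$.

Minimizers need not be unique. All our results hold however ties are broken.

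## 3. Warm Up: Norms that Generalize

We start with a bound that uses almost nothing about the norm. For independent uniform signs $y_i$, let
$$\mathfrak R_{\mathcal F}(N)=\sup_{x_1,\dots,x_N\in\mathcal X}\ \mathbb E\sup_{\|f\|\le1}\frac1N\sum_{i=1}^Ny_if(x_i).$$

**Theorem 6.** *Let $M$ be a minimum-norm method over $\mathcal F$, and let $N=\lceil(4r)^{1-d}/2\rceil$. For every $\rho\in(0,1]$, there is an $r$-separated distribution $\mathcal D$ on $N$ points such that, once $S$ contains all of them,*
$$A_\rho(M_S,\mathcal D)\le C_{\mathcal F}\,\mathfrak R_{\mathcal F}(N)/\rho .$$
*Here $C_{\mathcal F}$ depends only on $\mathcal F$. In particular, $\rho_M(r)\le2C_{\mathcal F}\mathfrak R_{\mathcal F}(N)$.*

The proof places $N$ well-separated points with random labels just on either side of a surface. A function of norm $O(1/\rho)$ reads off the side, whereas a robust function has to memorize the labels.

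**Corollary 7.** *An SVM with a fixed continuous universal kernel has limiting radius $O(r^{(d-1)/2})$. For $d\ge4$, it therefore retains a vanishing fraction of $r$ as $r\to0$.*

The penalty of a deep network is not a norm, but the same idea applies, with a constant that is free of $d$ and $L$.

**Theorem 8.** *Let $N=\lceil(4r)^{1-d}\rceil$. For every $L\ge2$ and $\rho\in(0,1]$, there is an $r$-separated distribution $\mathcal D$ on $N$ points such that, once $S$ contains all of them, the output $f$ of $\mathrm{Net}_L$ satisfies*
$$A_\rho(f,\mathcal D)\le\frac C\rho\sqrt{\frac{L\log(2NL)}N},$$
*where $C$ is an absolute constant.*

For example, let $r=1/8$ and let $L$ be polynomial in $d$. Nearest neighbors is eventually astute everywhere with radius $1/8$. The network has adversarial examples within distance $2^{-d/2}\operatorname{poly}(d)$ of 99% of the inputs.

Can a kernel machine escape Corollary 7? It can, if the norm changes with the sample size.

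**Theorem 9.** *Let $K:[0,\infty)\to(0,1]$ be non-increasing, with $K(0)=1$ and $K(|x-x'|)$ strictly positive definite. Suppose that*

1. *$t^dK(ct)/K(t)\to0$ as $t\to\infty$, for every $c>1$;*
2. *$h_n\to0$.*

*Then the SVM with kernel $K(|x-x'|/h_n)$ has limiting radius $r$, for every $r$.*

Condition 1 holds for the Gaussian and Laplace kernels. It is the condition of Bhattacharjee and Chaudhuri (2020) for kernel-weighted votes, with an extra factor $t^d$.

## 4. Two-Layer Networks

### 4.1 The Exact Radius

We now state our main result.

**Theorem 10.** *For every $d\ge2$ there are constants $c,C,r_0>0$ such that the following hold for all $r\le r_0$. Let $f_S$ denote the output of $\mathrm{Net}_2$, and let $m=(d+3)/2$.*

1. *For every $r$-separated $\mathcal D$, we have $A_{cr^m}(f_S,\mathcal D)\to1$ in probability.*
2. *For every $\epsilon\in(0,1)$, there is a finitely supported $r$-separated $\mathcal D$ such that $A_{Cr^m}(f_S,\mathcal D)\le\epsilon$ once $S$ contains its support. This distribution puts mass $1-\epsilon$ on two points, each at distance at least $1/8$ from the rest of the support.*

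*Consequently,*
$$\rho_{\mathrm{Net}_2}(r)=\Theta\big(r^{(d+3)/2}\big).$$

**Remarks:**

1. The two heavy points do not depend on $r$. As $r$ shrinks, only the rare cluster changes, and it moves the decision boundary to within $Cr^m$ of both points. Nearest neighbors is astute at these points with every radius below $1/16$.
2. Robustness is affordable on this distribution. The proof shows that the least penalty has order $r^{-m}$. It also gives a wide network with penalty of the same order that is astute everywhere with radius $r/2$.

The conclusion carries over to the usual training objective.

**Corollary 11.** *Let $f_n$ minimize the average logistic loss plus $\lambda_n$ times the penalty, over two-layer networks of width at least $n+1$, where $0<\lambda_n\to0$. For the distribution in part 2 of Theorem 10, almost surely $A_{Cr^m}(f_n,\mathcal D)\le\epsilon$ for all large $n$.*

For larger depths, we obtain the exponent up to an additive constant.

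**Corollary 12.** *For every $d,L\ge2$, there are $c,C>0$ such that*
$$c\,r^{(d+3)/2}\le\rho_{\mathrm{Net}_L}(r)\le C\,r^{(d-1)/2}\sqrt{\log(1/r)}.$$

### 4.2 How a Rare Cluster Steers the Network

We outline the construction here. The full proof is in Appendix B.

The cluster is a stack of curved sheets with alternating labels, spaced at scale $r$ inside a thin tube. Fitting it requires neurons whose hyperplanes are tangent to the sheets, with total weight of order $r^{-m}$. Different parts of a sheet have different tangent planes, and so they control different neurons.

Each part could be fitted with positive output weights or with negative ones. If the sheets are spaced unevenly, one sign is strictly cheaper, and exchanging the labels exchanges the cheaper sign. The labels thus prescribe the sign of the output weights in every region of parameter space.

These weights add up to a large, slowly varying function of order $r^{-m}\psi_0$. We choose the signs so that $\psi_0$ nearly vanishes in the tube, where it would spoil the fit, but has a simple zero far away. Finally, we put a heavy point slightly on the wrong side of this zero. An optimal network corrects its value there to exactly $1$, and keeps a slope of order $r^{-m}$.

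## 5. Conclusion

On well-separated data, unlimited samples make nearest neighbors optimally robust. Minimum-norm two-layer networks are guaranteed only a radius of order $r^{(d+3)/2}$, and this is tight. Deeper networks and fixed kernels suffer a comparable loss, while shrinking the bandwidth of a rapidly decaying kernel removes it.

We have not determined the exact exponent for depth three and above, or for particular fixed kernels. It also remains open whether Theorem 10 extends to the local optima reached by gradient descent at finite width.

## A. Proofs for the Warm Up

**Lemma 13.** *Let $\mathcal D$ be $r$-separated. Suppose that for all large $n$, $M_S$ is astute with radius $\rho$ at every training point. Then $A_{\rho-\gamma}(M_S,\mathcal D)\to1$ in probability, for every $\gamma\in(0,\rho)$.*

*Proof.* Partition $\mathcal X$ into finitely many cells of diameter at most $\min(\gamma,2r)$. Each cell carries only one label. With probability tending to one, each cell of positive mass contains a training point. The triangle inequality finishes the proof. ∎

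Write $[f]=\max(-1,\min(f,1))$. Consider pairs $(a_i,b_i)$, $i\le N$, such that $|a_i-b_i|\le\rho$ and different pairs are more than $2r$ apart. For $y\in\{\pm1\}^N$, select $(b_i,+1)$ when $y_i=+1$ and $(a_i,-1)$ when $y_i=-1$. Let $\mathcal D_y$ be uniform on the selected points. It is $r$-separated.

**Lemma 14.** *For any class $\mathcal G$, there is a $y$ such that every $f\in\mathcal G$ that fits the support of $\mathcal D_y$ satisfies*
$$A_\rho(f,\mathcal D_y)\le\mathbb E_{y'}\sup_{g\in\mathcal G}\frac1N\sum_iy_i'\big([g](a_i)+[g](b_i)\big).$$

*Proof.* If $f$ fits the support, then $y_i([f](a_i)+[f](b_i))\ge0$. This quantity is at least $1$ if $f$ is astute at the $i$th point. Choose a $y$ for which the supremum is at most its mean. ∎

We will use the contraction inequality (Ledoux and Talagrand, 1991, (4.20)). It states that for bounded $T\subset\mathbb R^N$, convex increasing $\Psi$, and $1$-Lipschitz $\phi$ with $\phi(0)=0$,
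$$\mathbb E\,\Psi\Big(\sup_{t\in T}\sum_iy_i\phi(t_i)\Big)\le\mathbb E\,\Psi\Big(\sup_{t\in T}\sum_iy_it_i\Big).$$
By a volume argument, the ball of radius $1/2$ in $\mathbb R^{d-1}$ contains at least $(4r)^{1-d}$ points $u_i$ that are pairwise more than $2r$ apart. We fix such points.

*Proof.* (**Theorem 6**) By density, there are $g,e\in\mathcal F$ with $e\ge1$, with $g/e\le-1$ on $\{x_1=-1/2\}$, and with $g/e\ge1$ on $\{x_1=1/2\}$. Divide each segment $[-1/2,1/2]\times\{u_i\}$ into $\lceil1/\rho\rceil$ equal parts. This uses at most $3/\rho$ grid points per segment.

Call a segment good for $t$ if $|g/e-t|\ge\rho/6$ at all its grid points. For $t$ uniform in $[-1,1]$, each segment is good with probability at least $1/2$. So some $t$ has $N$ good segments. Put $f_0=6(g-te)/\rho$. Each good segment has consecutive grid points $a_i,b_i$ with $f_0(a_i)\le-1$ and $f_0(b_i)\ge1$.

The function $f_0$ fits every $\mathcal D_y$, so $\|M_S\|\le6(\|g\|+\|e\|)/\rho$. Apply Lemma 14 to the ball of this radius, and remove the clipping by contraction. This gives the claim with $C_{\mathcal F}=12(\|g\|+\|e\|)$. ∎

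*Proof.* (**Corollary 7**) For a kernel $k$, we have $\mathbb E\|\sum_iy_ik(x_i,\cdot)\|\le(\sum_ik(x_i,x_i))^{1/2}$. Hence $\mathfrak R_{\mathcal F}(N)=O(N^{-1/2})$. ∎

The next lemma adapts the argument of Golowich et al. (2018) to networks with biases.

**Lemma 15.** *Let $\mathcal N$ consist of the depth-$L$ networks with $\prod_l\|W_l\|_F\le1$, with arbitrary widths and biases. For $x_1,\dots,x_N\in\mathcal X$,*
$$\mathbb E\sup_{f\in\mathcal N}\sum_iy_i\big(f(x_i)-f(0)\big)\le C\sqrt{NL\log(2NL)},$$
*where $C$ is an absolute constant.*

*Proof.* Constant networks contribute zero. By rescaling the others, we may assume that every $\|W_l\|_F\le1$. Let $h_0(x)=x$, and let $h_l(x)$ be the output of hidden layer $l$ minus its value at $0$. Then $|h_l(x)|\le1$. Put $Z_l=\sup|\sum_iy_ih_l(x_i)|$, where the supremum is over networks. It suffices to bound $\mathbb EZ_{L-1}$.

Let $\sigma_\beta(u)=\sigma(u+\beta)-\sigma(\beta)$. Each coordinate of $h_l$ equals the norm of the corresponding row of $W_l$, times $\sigma_\beta(w\cdot h_{l-1})$ for some $|w|\le1$ and some $\beta$. Since $|w\cdot h_{l-1}|\le1$, we may take $|\beta|\le1$. Therefore
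$$Z_l\le\sup_{w,\beta,h_{l-1}}\Big|\sum_iy_i\sigma_\beta(w\cdot h_{l-1}(x_i))\Big|.$$
Restricting $\beta$ to a grid of $2NL+1$ points changes this by at most $1/L$. Sum over the grid and over the two signs of the absolute value, and apply contraction. For $\lambda>0$, this gives
$$\mathbb Ee^{\lambda Z_l}\le(4NL+2)\,e^{\lambda/L}\,\mathbb Ee^{\lambda Z_{l-1}}.$$
The bounded differences inequality gives $\mathbb Ee^{\lambda Z_0}\le e^{\lambda\sqrt N+\lambda^2N/2}$. Hence
$$\mathbb EZ_{L-1}\le1+\sqrt N+\frac{\lambda N}2+\frac{L\log(4NL+2)}\lambda,$$
and we optimize over $\lambda$. ∎

*Proof.* (**Theorem 8**) Take $a_i=(-\rho/2,u_i)$ and $b_i=(\rho/2,u_i)$. The function $\sigma(2x_1/\rho+1)-1$ fits every $\mathcal D_y$. It is computed by a chain of $L$ weights equal to $w=(2/\rho)^{1/L}\ge1$, a first-layer bias $w\rho/2\le1$, and one constant unit in the last hidden layer. The squares of these parameters sum to at most $Lw^2+3$. By the AM–GM inequality, every minimizer has
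$$\prod_l\|W_l\|_F\le(w^2+3/L)^{L/2}\le9/\rho.$$
For any network $f$ obeying this bound, $[f]+1=\sigma(f+1)-\sigma(f-1)$ is a network of depth $L+1$ whose product of norms is at most $18/\rho$. Apply Lemma 14 to the class of all such $f$, and then Lemma 15. Restoring the constant $[f](0)\in[-1,1]$ adds at most $2/\sqrt N$. ∎

*Proof.* (**Theorem 9**) Write $h=h_n$. By the optimality conditions, the SVM is $f=\sum_i\alpha_iy_iK(|\cdot-x_i|/h)$, with $\alpha_i\ge0$ and $\|f\|^2=a:=\sum_i\alpha_i$. Condition 1 implies that $t^dK(t)\to0$.

Partition $\mathcal X$ into $N_h=O(h^{-d})$ cells of diameter at most $h$. For $h\le2r$, each cell carries one label. Keep the terms of $\|f\|^2$ that lie within a cell, and bound the negative terms using separation. By Cauchy–Schwarz,
$$a=\|f\|^2\ge\big(K(1)/N_h-K(2r/h)\big)a^2 .$$
So $a=O(h^{-d})$, uniformly over samples.

Fix $\gamma\in(0,r/2)$ and a training point $(x,y)$. Points outside $B(x,\gamma)$ contribute at most $aK(\gamma/h)=o(1)$ to $yf(x)\ge1$. The points inside all have label $y$, and so their coefficients sum to at least $1/2$ for small $h$. For $x'\in B(x,r-\gamma)$, it follows that
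$$yf(x')\ge\tfrac12K(r/h)-aK\big((r+\gamma)/h\big).$$
By Condition 1, this is positive for small $h$. Lemma 13 gives a limiting radius of at least $r-2\gamma$, and $\gamma$ was arbitrary. ∎

## B. Proofs for Two-Layer Networks

In this appendix, $m=(d+3)/2$, and $C$ denotes constants that depend only on $d$.

### B.1 The Variation Norm

Write $\tilde x=(x,1)$. For a finite signed measure $\mu$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, let
$$f_\mu(x)=\int\sigma(\theta\cdot\tilde x)\,d\mu(\theta).$$
Let $\|f\|_V$ be the least total variation $\|\mu\|$ such that $f=f_\mu$ on $\mathcal X$. Then $\operatorname{Lip}(f)\le\|f\|_V$ and $\sup|f|\le\sqrt2\|f\|_V$. By weak compactness of measures, the minimum is attained, and closed balls of this norm are compact in $C(\mathcal X)$.

By AM–GM, a two-layer network $f$ has penalty at least $\|f\|_V$. Conversely, by Carathéodory's theorem, any $f$ agrees on $n$ given points with a network of width $n+1$ and penalty at most $\|f\|_V$. Hence **the output of $\mathrm{Net}_2$ minimizes $\|\cdot\|_V$ among all functions that fit $S$**. We prove Theorem 10 for all such minimizers.

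The following embedding is known (Mao et al., 2024). We include its short proof.

**Lemma 16.** *For $g\in C_c^\infty(\mathbb R^d)$, we have $\|g\|_V\le C\|g\|_{H^m(\mathbb R^d)}$.*

*Proof.* Fourier inversion in polar coordinates gives $g(x)=\int_{\mathbb S^{d-1}}g_w(w\cdot x)\,dw$, where
$$g_w(t)=\tfrac12(2\pi)^{-d}\int_{\mathbb R}\hat g(vw)|v|^{d-1}e^{ivt}\,dv.$$
On $[-1,1]$, Taylor's formula reads
$$g_w(t)=g_w(-1)+g_w'(-1)\sigma(t+1)+\int_{-1}^1g_w''(b)\sigma(t-b)\,db.$$
So $\|g\|_V\le C\int\|g_w\|_{H^2(\mathbb R)}dw$. By Cauchy–Schwarz and Plancherel, the square of this bound is at most $C\int|\hat g(\zeta)|^2|\zeta|^{d-1}(1+|\zeta|^2)^2d\zeta\le C\|g\|_{H^m}^2$. ∎

*Proof.* (**Theorem 10, part 1, and Corollary 12**) Take the function that equals $\pm1$ on the open $r$-neighborhood of class $\pm1$, and $0$ elsewhere. Convolve it with a mollifier of radius $r/2$. The result $g$ equals $\pm1$ within distance $r/2$ of class $\pm1$, and $\|g\|_{H^m}\le Cr^{-m}$.

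By Lemma 16, every minimizer has Lipschitz constant at most $Cr^{-m}$. It is therefore astute at each training point with radius $r^m/(2C)$, and Lemma 13 applies.

For depth $L\ge3$, take a two-layer minimizer $f$ and pass $\sigma(f)$ and $\sigma(-f)$ through the remaining layers. Counting $b_1$ as part of $W_1$, the product of the Frobenius norms is at most $2^{(L-1)/2}Cr^{-m}$. Rescale the layers to have equal norms. By AM–GM, every depth-$L$ minimizer obeys the same bound on its product of norms, and hence on its Lipschitz constant. This gives the lower bound in Corollary 12. The upper bound follows from Theorem 8. ∎

### B.2 Oscillating Networks

Write inputs as $x=(z,t)\in\mathbb R^{d-1}\times\mathbb R$. For a parameter $\xi=(p,b)\in\mathbb R^{d-1}\times\mathbb R$, define
$$\ell_\xi(x)=t-p\cdot z-b,\qquad c(\xi)=\sqrt{1+|p|^2+b^2},\qquad\theta(\xi)=\frac{(-p,1,-b)}{c(\xi)}.$$
Thus $\ell_\xi(x)=c(\xi)\,\theta(\xi)\cdot\tilde x$. Let $\Theta=[-1,1]^{d-1}\times[0,1/2]$.

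Choose a diagonal $(d-1)\times(d-1)$ matrix $J$ with diagonal entries $\pm1$ and trace $1$ or $2$. Put $Q(p)=p\cdot Jp/2$ and $\varphi=\pi\operatorname{tr}(J)/4$. Note that $\sin\varphi\ne0$. Define
$$G(u)=-\gamma_0\sum_{k\ge1}k^{-m}\cos(ku+\varphi),$$
where $\gamma_0>0$ is chosen so that $\max G-\min G=2$. As Lemma 18 will show, $G$ is the oscillation produced by a periodic array of neurons with positive weights. The next lemma is the reason that one sign is cheaper than the other.

**Lemma 17.** *Modulo $2\pi$, $G$ has a unique maximizer $u_+$ and a unique minimizer $u_-$. There is a $\kappa\in(0,1)$, depending only on $d$, such that for all $v$,*
$$-1+\kappa\le\tfrac12\big(G(u_+-v)-G(u_--v)\big)\le1.$$

*Proof.* Lewis (1983) proved that, for $s>0$, the function $\mathrm{Li}_s(w)=\sum_{k\ge1}k^{-s}w^k$ maps the unit disc one-to-one onto a convex domain. For $s=m-1>1$, this domain is bounded and contains $0$. By Carathéodory's extension theorem, the unit circle is mapped bijectively onto its boundary. Every line through $0$ meets that boundary exactly twice. Therefore
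$$G'(u)=\gamma_0\operatorname{Im}\big(e^{i\varphi}\mathrm{Li}_{m-1}(e^{iu})\big)$$
has exactly two zeros, which must be $u_+$ and $u_-$.

The expression in the lemma lies in $[-1,1]$. If it equals $-1$, then $u_+-v=u_-$ and $u_--v=u_+$, so $u_-=u_++\pi$. The identity
$$G'(u)+G'(u+\pi)=2^{2-m}G'(2u)$$
then gives $2u_+\in\{u_+,u_++\pi\}$. Hence $\{u_+,u_-\}=\{0,\pi\}$. This is impossible, since $G'(0)=\gamma_0\sin\varphi\sum_kk^{1-m}\ne0$. The bound follows by compactness. ∎

For $\delta>0$ and a large frequency $\omega$, define
$$s(\xi)=b+\delta Q(p),\qquad X(\xi)=\big(\delta Jp,\ b+2\delta Q(p)\big),\qquad\Gamma=\frac{\gamma_0}2\Big(\frac\delta{2\pi}\Big)^{(d-1)/2}\omega^m .$$
The map $X$ is a diffeomorphism of $\mathbb R^d$ with constant Jacobian determinant. As a function of $x=X(\xi)$, the phase $s$ equals $t-Q(z)/\delta$ and has gradient $(-p,1)$. Direct expansion gives
$$\ell_\xi(X(\xi'))=s(\xi')-s(\xi)+\delta Q(p-p').\tag{1}$$
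For a $2\pi$-periodic function $P$, write $(G*P)(u)=\frac1{2\pi}\int_0^{2\pi}G(u-v)P(v)\,dv$. Let $\check G(u)=G(-u)$.

**Lemma 18.** *Fix $\delta$, a function $g\in C_c^\infty(\mathbb R^d)$, and a smooth $2\pi$-periodic $P$ with mean zero. The following hold as $\omega\to\infty$.*

*(a) Uniformly over $\xi'\in\Theta$,*
$$\Gamma\int g(\xi)P(\omega s(\xi))\,\sigma\big(\ell_\xi(X(\xi'))\big)\,d\xi=g(\xi')\,(G*P)(\omega s(\xi'))+o(1).$$

*(b) If $g$ is supported in $\Theta$, then uniformly over $\theta=(\theta_z,\theta_t,\theta_0)\in\mathbb S^d$,*
$$\Gamma\int g(\xi')P(\omega s(\xi'))\,\sigma\big(\theta\cdot(X(\xi'),1)\big)\,d\xi'=o(1)+\begin{cases}\dfrac{g(\xi)}{c(\xi)}(\check G*P)(\omega s(\xi))&\text{if }\theta=\pm\theta(\xi),\\[2mm]0&\text{if }\theta_t=0.\end{cases}$$

*Proof.* We treat $P(u)=e^{iku}$, $k\ne0$, with errors that are uniform in $k$. Summing the Fourier series of $P$ then gives the lemma. Put $\Omega=k\omega$. We use the coordinates $(p,s)$, which have Jacobian determinant one.

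(a) Repeated integration by parts gives, for any fixed integer $j_0\ge m$,
$$\int g(p,s)e^{i\Omega s}\sigma(v-s)\,ds=e^{i\Omega v}\sum_{j=0}^{j_0}\frac{(-1)^j(j+1)}{(i\Omega)^{j+2}}\,\partial_s^jg(p,v)+O\Big(\frac{1+|v|}{|\Omega|^{j_0+1}}\Big).\tag{2}$$
By (1), we must set $v=s'+\delta Q(p-p')$ and integrate over $p$. The stationary phase formula for a quadratic form (Hörmander, 1983, Lemma 7.7.3) states that
$$\int a(p)e^{i\Omega\delta Q(p-p')}dp=\Big(\frac{2\pi}{\delta|\Omega|}\Big)^{(d-1)/2}\Big(e^{i\varphi\operatorname{sgn}\Omega}a(p')+O(|\Omega|^{-1})\Big),$$
uniformly over $p'$ and over $a$ in bounded subsets of $C_c^\infty$. Applying it to each term of (2) yields
$$-(2\pi/\delta)^{(d-1)/2}|\Omega|^{-m}e^{i\varphi\operatorname{sgn}k}\,g(\xi')e^{i\Omega s'}+O(|\Omega|^{-m-1}).$$
The $k$th Fourier coefficient of $G$ is $-\frac{\gamma_0}2|k|^{-m}e^{i\varphi\operatorname{sgn}k}$. Multiplying by $\Gamma$ proves (a).

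(b) First let $\theta=\theta(\xi)$ with $|p|_\infty\le2$. Formula (2) also holds with $\sigma(s-v)$ in place of $\sigma(v-s)$. Apply it in the variable $s'$, with $v=s-\delta Q(p-p')$. The calculation is as before with $-Q$ in place of $Q$, which replaces $G$ by $\check G$. The factor $1+|v|$ in the error is absorbed when we divide by $c(\xi)$.

Replacing $\theta$ by $-\theta$ changes the neuron by an affine function with bounded coefficients. Integration by parts in $b'$ shows that its contribution decays faster than any power of $\omega$.

In the remaining case, $|\theta_z|_\infty\ge2|\theta_t|$, and the claimed main term is zero. If $\theta_z\neq0$, let $\theta_j$ be a coordinate of $\theta_z$ of largest absolute value, and put $w=e_t-(\theta_t/\theta_j)e_j$. Otherwise put $w=e_t$. The neuron is constant in direction $w$. The derivative of the phase in this direction is at least $1/2$ on $X(\Theta)$, since $|p'|_\infty\le1$. Change variables to $x$ and integrate by parts repeatedly along $w$. The integral decays faster than any power of $\omega$, uniformly in $\theta$. ∎

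### B.3 The Rare Cluster

We first define the function that the cluster will encode. Fix an odd integer $q\ge d+3$, and let
$$\chi_1(u)=\operatorname{sgn}\sin\big((q+1)\arccos u\big),\qquad u\in(-1,1).$$
This function is odd and has $q$ sign changes. It is orthogonal to all polynomials of degree less than $q$. Indeed, after the substitution $u=\cos v$, such a polynomial times $\sin v$ has frequencies at most $q$, while $\operatorname{sgn}\sin((q+1)v)$ has frequencies at least $q+1$.

Let $\chi_0(\xi)=\chi_1(p_1)$ on $\Theta$, and let $\chi_0=0$ elsewhere. Put
$$\psi_0(x)=\int\chi_0(\xi)\sigma(\ell_\xi(x))\,d\xi,\qquad V_0=\int_\Theta c(\xi)\,d\xi.$$
Let $R$ be the reflection $z_1\mapsto-z_1$. Then $\psi_0\circ R=-\psi_0$.

**Lemma 19.** *The function $t\mapsto\psi_0(e_1/4,\,t)$ is $C^1$ on $(-1/4,1/4)$ and has a simple zero there.*

*Proof.* Let $Y_j$ be the $j$-fold integral of $\chi_1$ starting from $-1$. Integrating out $b$ shows that the function in the lemma is $2^{d-6}Y_3(4t)$. By orthogonality, $Y_j(\pm1)=0$ for $1\le j\le q$.

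Rolle's theorem, applied from $Y_q$ downwards, gives at least $q-3\ge1$ zeros of $Y_3$ in $(-1,1)$. If one of them were multiple, then $Y_2$ would have at least $q-1$ interior zeros, and $Y_1$ would have at least $q$. But $Y_1$ has slopes $\pm1$, has $q$ corners, and vanishes at both endpoints. So it has at most $q-1$ interior zeros. ∎

Let $\tau>0$ be small. We make the following choices in order. None of them depends on $\omega$.

**The smoothed signs.** Let $\chi$ be the convolution of $\chi_0$ with a radial mollifier of radius $\tau$. Let $U$ be the set of points of $\Theta$ at distance more than $\tau$ from all discontinuities of $\chi_0$. Then $\chi=\chi_0=\pm1$ on $\bar U$. Both $|\Theta\setminus U|$ and $\|\chi-\chi_0\|_1$ are at most $C\tau$. The function $\psi=\int\chi\,\sigma(\ell_\xi)\,d\xi$ is smooth on $\mathbb R^d$, and $\|\psi-\psi_0\|_V\le C\tau$.

**The width of the tube.** In the variable $p_1$, the function $\chi$ is still orthogonal to polynomials of degree less than $q$. Hence $\partial_{z_1}^j\psi=0$ on $\{z_1=0\}$ for $j<q$. Take $\zeta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$, and let
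$$\psi^\delta(x)=\psi(x)\,\zeta(z_1/\delta)\,\zeta(|x|).$$
For fixed $\tau$, its derivatives up to order $\lceil m\rceil$ are $O(\delta^{q-\lceil m\rceil})$, and $q>\lceil m\rceil$. By Lemma 16, we can fix $\delta\le1/8$ such that $\|\psi^\delta\|_V\le\tau$ and $X(\Theta)\subset\mathcal X$. Note that $\psi^\delta=\psi$ on $X(\Theta)$.

**The sheets.** Let $\bar G=(\max G+\min G)/2$, so that $G(u_\pm)-\bar G=\pm1$. Choose a Fejér kernel $F\ge0$ of mean one, and disjoint closed arcs $I_\pm$ centered at $u_\pm$, such that
$$\pm(1+\tau)\big(G*F-\bar G\big)>1\quad\text{on }I_\pm.\tag{3}$$

Now, for large $\omega$, define the labeled set
$$T=\big\{\big(X(\xi),\ \pm\chi_0(\xi)\big):\ \xi\in\bar U,\ \omega s(\xi)\in I_\pm\ (\mathrm{mod}\ 2\pi)\big\}.$$
It is invariant under $(x,y)\mapsto(Rx,-y)$. The **cluster** $S_0$ is a finite subset of $T$ with the same invariance, which is $\Gamma^{-2}$-dense in each class of $T$.

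**Lemma 20.** *There is a $C_0\ge1$, depending only on $d$, such that for all large $\omega$, some function with $\|f\|_V\le\Gamma(V_0+C_0\tau)$ fits $S_0$.*

*Proof.* Take
$$f=(1+\tau)\Big[\Gamma\int\chi(\xi)F(\omega s(\xi))\,\sigma(\ell_\xi)\,d\xi-\Gamma\psi^\delta-\bar G\,(\chi\circ X^{-1})\Big].$$
Write $F=1+(F-1)$. The constant part contributes $\Gamma\psi$, which cancels $\Gamma\psi^\delta$ exactly on $X(\Theta)$. By Lemma 18(a), uniformly over $\xi'\in\bar U$,
$$f(X(\xi'))=(1+\tau)\,\chi_0(\xi')\big((G*F)(\omega s(\xi'))-\bar G\big)+o(1).$$
So $f$ fits $T$ for large $\omega$, by (3).

By the Riemann–Lebesgue lemma, $\int c|\chi|F(\omega s)\,d\xi\to\int c|\chi|\,d\xi\le V_0+C\tau$. This bounds the norm of the first term in the bracket. The second has norm at most $\Gamma\tau$, and the third has a finite norm that does not depend on $\omega$. ∎

### B.4 Every Cheap Fit Reconstructs $\psi_0$

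The following lemma is the main step.

**Lemma 21.** *There is a $C_1$, depending only on $d$, with the following property. Fix $\eta\in[\tau,1]$. For all large $\omega$, every $f$ that fits $S_0$ and has $\|f\|_V\le\Gamma(V_0+\eta)$ satisfies*
$$\sup_{\mathcal X}|f/\Gamma-\psi_0|+\operatorname{Lip}(f/\Gamma-\psi_0)\le C_1\eta .$$

*Proof.* Take any sequence $\omega\to\infty$, and corresponding functions $f=f_\mu$ with $\|\mu\|\le\Gamma(V_0+\eta)$. It suffices to bound the left side by $C\eta+o(1)$ along a subsequence.

Let $\mu^\pm$ be the positive and negative parts of $\mu$. Let $\nu_\omega^\pm$ be the images of $\mu^\pm/\Gamma$ in the projective space $\mathbb S^d/\{\pm1\}$. After passing to a subsequence, they converge weakly to measures $\nu^\pm$ whose combined mass is at most $V_0+\eta$. We identify $\xi$ with $\pm\theta(\xi)$, and we put $\nu_0^\pm=c\,\mathbf 1_{\{\chi_0=\pm1\}}\,d\xi$.

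*Step 1: the weights.* Let $\Lambda_0\ge0$ be a smooth periodic bump of mean one, supported so close to $0$ that its translates to $u_\pm$ are supported in $I_\pm$. Put
$$\Lambda(u)=\tfrac12\big(\Lambda_0(u-u_+)-\Lambda_0(u-u_-)\big).$$
Then $\Lambda$ has mean zero and $|\Lambda|$ has mean one. The function $\Phi=\check G*\Lambda$ is an average of translates of the function in Lemma 17. So $-1+\kappa\le\Phi\le1$.

The function $f$ is $C\Gamma$-Lipschitz and $S_0$ is $\Gamma^{-2}$-dense, so $yf(x)\ge1-o(1)$ on $T$. Let $h\ge0$ be smooth, with compact support in $U\cap\{\chi_0=1\}$. Wherever $h\,\Lambda(\omega s)$ is nonzero, $X(\xi)$ is a point of $T$ whose label is the sign of $\Lambda(\omega s)$. Therefore
$$\int h(\xi)\Lambda(\omega s(\xi))f(X(\xi))\,d\xi\ge(1-o(1))\int h\,|\Lambda(\omega s)|\,d\xi=\int h\,d\xi-o(1).$$
By Fubini's theorem and Lemma 18(b), the left side equals
$$\int\frac hc\,\Phi(\omega s)\,d(\nu^+_\omega-\nu^-_\omega)+o(1)\le\int\frac hc\,d\big(\nu_\omega^++(1-\kappa)\nu_\omega^-\big)+o(1).$$
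Since $h$ was arbitrary, $\nu^++(1-\kappa)\nu^-\ge c\,d\xi$ on $U\cap\{\chi_0=1\}$. On $U\cap\{\chi_0=-1\}$, the same argument applied to $-f$ gives this inequality with $\nu^+$ and $\nu^-$ exchanged.

On $U$, let $\nu^{\mathrm g}$ be whichever of $\nu^\pm$ agrees with the sign of $\chi_0$, and let $\nu^{\mathrm b}$ be the other. We have shown that $\Delta=\nu^{\mathrm g}+(1-\kappa)\nu^{\mathrm b}-c\,d\xi$ is a nonnegative measure on $U$. Comparing total masses,
$$\|\Delta\|+\kappa\|\nu^{\mathrm b}\|+(\nu^++\nu^-)(U^c)\le V_0+\eta-\int_Uc\,d\xi\le C\eta.$$
As $\kappa$ depends only on $d$, it follows that
$$\|\nu^\pm-\nu_0^\pm\|\le C\eta.\tag{4}$$

*Step 2: the slopes.* Since $\sigma(u)=(|u|+u)/2$, we can write $f/\Gamma-\psi_0=e_\omega+a_\omega$, where $a_\omega$ is affine and
$$e_\omega(x)=\tfrac12\int|\theta\cdot\tilde x|\ d\big((\nu_\omega^+-\nu_0^+)-(\nu_\omega^--\nu_0^-)\big).$$
We claim that $\limsup\operatorname{Lip}(e_\omega)\le C\eta$. Take any points $x_\omega\ne x_\omega'$ in $\mathcal X$, and consider
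$$D_\omega(\theta)=\frac{|\theta\cdot\tilde x_\omega|-|\theta\cdot\tilde x'_\omega|}{|x_\omega-x'_\omega|}\in[-1,1].$$
Every subsequence has a further subsequence along which $x_\omega$ converges to some $x$, and $x'_\omega$ and the direction of $x_\omega-x_\omega'$ also converge. Let $E=\{\theta:\theta\cdot\tilde x=0\}$. Outside $E$, the functions $D_\omega$ converge locally uniformly to a continuous function.

Using a continuous cutoff near $E$, weak convergence of the nonnegative measures $\nu_\omega^\pm$ gives
$$\limsup\Big|\int D_\omega\,d(\nu_\omega^\pm-\nu^\pm)\Big|\le2\nu^\pm(E).$$
We have $\nu_0^\pm(E)=0$. So (4) bounds both $\nu^\pm(E)$ and $|\int D_\omega\,d(\nu^\pm-\nu_0^\pm)|$ by $C\eta$. This proves the claim.

*Step 3: the affine part.* Fix a closed ball $B_0\subset X(U)$ of positive radius, independent of $\omega$. By moving in the $t$ direction, we see that each point of $B_0$ is within $O(1/\omega)$ of both classes of $T$. The function $f/\Gamma$ is $C$-Lipschitz and has opposite signs on these classes. Hence $f/\Gamma\to0$ uniformly on $B_0$.

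On $B_0$ we also have $\psi_0=(\psi_0-\psi)+\psi^\delta$. So the supremum and the Lipschitz constant of $\psi_0$ on $B_0$ are at most $C\tau$. Now compare the values of $a_\omega=f/\Gamma-\psi_0-e_\omega$ at antipodal points of $B_0$. This gives $|\nabla a_\omega|\le C\eta+o(1)$, where only the $o(1)$ term depends on the radius of $B_0$.

Thus $\operatorname{Lip}(f/\Gamma-\psi_0)\le C\eta+o(1)$ on $\mathcal X$. At the center of $B_0$, the absolute value of $f/\Gamma-\psi_0$ is at most $C\tau+o(1)$. The bound on the supremum follows. ∎

### B.5 Adding the Two Heavy Points

*Proof.* (**Theorem 10, part 2**) By Lemma 19, there is a segment in the $t$ direction, centered at a zero of $\psi_0$ and contained in $\mathcal X\cap\{z_1=1/4\}$, on which $|\partial_t\psi_0|\ge2c_0$ for some $c_0>0$. Choose $\eta>0$ such that

- $35\eta\le1$ and $35C_1\eta\le c_0$;
- some point $x_+$ in the middle half of the segment has $\psi_0(x_+)=-\eta$.

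Let $x_-=Rx_+$, so that $\psi_0(x_-)=\eta$. Next choose $\tau$ small enough that $C_0\tau\le\eta$ and $C_1C_0\tau\le\eta/2$, and make the choices of Section B.3. Everything so far depends only on $d$. For large $\omega$, let
$$S_1=S_0\cup\{(x_+,+1),(x_-,-1)\}.$$

*Minimizers for the cluster alone misclassify $x_\pm$.* Let $f_0$ be any function of least norm that fits $S_0$. Lemmas 20 and 21 give $|f_0/\Gamma-\psi_0|\le\eta/2$. Hence
$$-\tfrac32\eta\Gamma\le\pm f_0(x_\pm)\le-\tfrac12\eta\Gamma.\tag{5}$$

*Minimizers for $S_1$ are steep near $x_\pm$.* The function $\beta(x)=8\sigma(z_1-1/8)-8\sigma(-z_1-1/8)$ vanishes on $S_0$, equals $\pm1$ at $x_\pm$, and has norm at most $17$. By (5), $f_0+2\eta\Gamma\beta$ fits $S_1$ for large $\omega$. Its norm is at most $\Gamma(V_0+35\eta)$. So by Lemma 21, every function $f$ of least norm that fits $S_1$ satisfies
$$\operatorname{Lip}(f/\Gamma-\psi_0)\le c_0.\tag{6}$$

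*They have margin exactly one at $x_\pm$.* Suppose that such an $f$ has $f(x_+)>1$ or $f(x_-)<-1$. The set $S_1$ is invariant under $(x,y)\mapsto(Rx,-y)$, and the norm is convex and invariant under $R$. So $\bar f=(f-f\circ R)/2$ is also a minimizer for $S_1$, and it satisfies both constraints at $x_\pm$ strictly.

It follows that $(1-\lambda)\bar f+\lambda f_0$ fits $S_1$ for small $\lambda>0$. Minimality of $\bar f$ then forces $\|\bar f\|_V\le\|f_0\|_V$. Thus $\bar f$ is a minimizer for $S_0$ with $\bar f(x_+)>0$, contradicting (5). We conclude that $f(x_\pm)=\pm1$.

*The adversarial examples.* Move from $x_+$ along the segment, in the direction in which $\psi_0$ decreases, by a distance $2/(c_0\Gamma)$. Call the resulting point $x'_+$, and let $x'_-=Rx'_+$. By (6), every minimizer for $S_1$ satisfies
$$f(x'_+)\le1-\Gamma(2c_0-c_0)\frac2{c_0\Gamma}=-1,\qquad f(x'_-)\ge1.\tag{7}$$

*Separation.* Consider two points of $T$ with opposite labels. If their values of $\chi_0$ differ, their first coordinates differ by at least $2\tau\delta$. Otherwise, their phases differ by at least $\operatorname{dist}(I_+,I_-)/\omega$, and the phase is $\sqrt d$-Lipschitz on the convex set $\{|z|_\infty\le\delta\}$. The points $x_\pm$ are at distance at least $1/8$ from $T$, and at distance $1/2$ from each other.

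So there is a $c_1>0$, depending only on $d$, such that $S_1$ is $r$-separated when $\omega=c_1/r$ and $r$ is small. With this choice, $2/(c_0\Gamma)\le Cr^m$. Let $\mathcal D$ put mass $(1-\epsilon)/2$ on each of $(x_\pm,\pm1)$, and spread mass $\epsilon$ uniformly over $S_0$. By (7), every minimizer has astuteness at most $\epsilon$ with radius $Cr^m$. ∎

*Proof.* (**Corollary 11**) We follow Rosset et al. (2003). By Section B.1, $f_n$ minimizes the empirical logistic loss plus $\lambda_n\|f\|_V$. Let $f^*$ be a minimizer for $S_1$, and put $t_n=\|f_n\|_V/\|f^*\|_V$.

Comparison with large fixed multiples of $f^*$ shows that the loss of $f_n$ tends to zero, and hence $t_n\to\infty$. Comparison with $t_nf^*$, which has the same norm as $f_n$, shows that this loss is at most $e^{-t_n}$. Almost surely, the empirical frequency of each point of $S_1$ is eventually bounded away from zero. So $yf_n(x)\ge t_n-O(1)$ on $S_1$.

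The functions $f_n/t_n$ lie in the compact ball of radius $\|f^*\|_V$, and each of their limit points fits $S_1$. Every limit point is therefore a minimizer for $S_1$ and satisfies (7). It follows that $f_n(x'_+)<0<f_n(x'_-)$ for all large $n$. ∎
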